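\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Deriving the consensus rate of a two-layer hierarchical
organization from two positive vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the diffusive coupling model of a hierarchical organization due
to Zino, Ye, and Anderson. For two layers and no input, they obtained the
consensus state and the convergence rate by computing and ordering the whole
spectrum of the weight matrix. We give a short, self-contained proof of their
theorem, for every breadth $M\ge2$ and all positive inter-layer weights.
Specifically, the disagreement between branches and the disagreement between
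ranks obey two positive systems of dimension three, and one explicit positive
eigenvector for each system yields the rate and shows that it is exact. The
argument extends to the input-free model with $L\ge2$ layers, where it
expresses the rate through a closed-form term and the largest eigenvalue of a
tridiagonal matrix of order $2L-1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In an organization arranged in layers, agreement has to be reached in two
directions. Parallel branches must align with one another, and the ranks
along the chain of command must align as well. The slower of these two
processes sets the time that the organization needs to coordinate.

\cite{ZYA} studied this time in a model of single integrators coupled over a
hierarchy of cliques. Their main theorem (Theorem~5 there) gives the
consensus state and the convergence rate for two layers and no input. Its
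proof, which is the only one we know of, constructs $(M+1)^2$ eigenvectors
from four families, where $M$ is the breadth of the hierarchy. It then counts
multiplicities, compares seven eigenvalues, and invokes a general convergence
result. Spectra of related networks have been obtained through symmetry
reduction~\citep{BDPX}. In particular, \cite{NN} diagonalize the random walk
on a complete tree by separating vectors that are constant on levels from
vectors that are antisymmetric between branches.

In this paper, we prove the theorem without determining the spectrum. We
follow the differences between branches and the differences between
consecutive ranks. Each obeys a linear system with nonnegative off-diagonal
coefficients, and in such a system a positive eigenvector bounds every
trajectory. It is therefore enough to exhibit two positive vectors, with
three entries each. No other eigenvalue has to be found or compared, and
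questions of multiplicity and diagonalizability do not arise.

The tools are classical. The separation of branches from ranks is the
symmetry reduction recalled above. Passing to consecutive differences and
weighting them by a positive sequence is a standard way to obtain sharp rates
for birth--death processes~\citep{Zeifman,Chen,ZSK}, and positive vectors are
the usual stability certificates for positive systems~\citep{Rantzer}.

Our contribution is thus twofold. First, we combine these tools into an
elementary proof of the two-layer theorem, including exactness of the rate.
Second, we show that the same steps give the exact input-free rate for any
number of layers, a case that \cite{ZYA} explore numerically and leave for
future analysis.

Section~\ref{sec:network} recalls the network, and Section~\ref{sec:problem}
the dynamics and the problem. Section~\ref{sec:results} contains the complete
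two-layer proof and states the extension, which is proved in
Appendix~\ref{app}. Section~\ref{sec:conclusion} closes the paper.

\section{Hierarchical network model}\label{sec:network}

\subsubsection{Notation}
We write $\vect 1$ for the all-ones vector and $I$ for the identity matrix.
Inequalities and absolute values of vectors and matrices are entrywise. The
norm $\|\cdot\|$ is the maximum norm; another choice would only change
constants. A square matrix is \emph{Metzler} if its off-diagonal entries are
nonnegative.

\subsection{Network structure}

Fix integers $L\ge2$ and $M\ge2$. The nodes are partitioned into
\emph{units}, each consisting of one \emph{leader} and $M$ \emph{members}.
Layer $\ell\in\{1,\dots,L\}$ contains $M^{\ell-1}$ units. For $\ell<L$, the
members in layer $\ell$ are matched one-to-one with the leaders in layer
$\ell+1$, and we call matched nodes \emph{partners}. The top leader and the
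members in layer $L$ are their own partners.

\subsection{Weight matrix}

\begin{assumption}\label{a:network}
Let $\alpha,\beta>0$, and set
\[
a=M+\alpha,\qquad b=M+\beta .
\]
In the matrix $\mat W$, the row of a leader assigns weight $1/a$ to each other
node of its unit and $\alpha/a$ to its partner. The row of a member assigns
weight $1/b$ to each other node of its unit and $\beta/b$ to its partner. All
remaining entries are zero.
\end{assumption}

For $L=2$, this is the stochastic matrix in equation~(2) of \cite{ZYA}.

\section{Dynamics and Problem Formulation}\label{sec:problem}

\subsection{Dynamics}

Without inputs, the vector of node states obeys
\begin{equation}\label{eq:dyn}
\dot{\vect x}=(\mat W-I)\vect x .
\end{equation}
For $L=2$, we name the states by rank: $z$ for the top leader, $u_i$ for the
$i$th top member, $v_i$ for the partner of that member, and $w_{ij}$ for the
members of the unit led by that partner, with $i,j\in\{1,\dots,M\}$. Let
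$w_i$ be the mean of $w_{ij}$ over $j$, and let $u,v,w$ be the means of
$u_i,v_i,w_i$ over $i$. Then \eqref{eq:dyn} reads
\begin{equation}\label{eq:nodes}
\begin{aligned}
a\dot z&=M(u-z),\\
b\dot u_i&=(z-u_i)+M(u-u_i)+\beta(v_i-u_i),\\
a\dot v_i&=\alpha(u_i-v_i)+M(w_i-v_i),\\
b\dot w_{ij}&=(v_i-w_{ij})+M(w_i-w_{ij}).
\end{aligned}
\end{equation}

\subsection{Problem formulation}

\begin{problem}[Autonomous consensus]\label{p:1}
For $L=2$, find the limit of \eqref{eq:dyn} and the largest exponential rate
of convergence that holds for all initial conditions.
\end{problem}

The answer of \cite{ZYA} involves three objects, defined in their
equations~(6)--(9). The first is the probability vector $\vect\pi$ whose
entries at the nodes with states $z,u_i,v_i,w_{ij}$ are, respectively,
\begin{equation}\label{eq:pi}
\frac{\alpha a}{Z},\quad\frac{\alpha b}{Z},\quad
\frac{\beta a}{Z},\quad\frac{\beta b}{Z},
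\end{equation}
with $Z=(a+Mb)(\alpha+M\beta)$. The second is
\begin{equation}\label{eq:lB}
\lambda_B=\frac{(b-1)\beta K_B+1}{b(\beta K_B-1)},
\end{equation}
where $K_B$ is the largest real root of the cubic
\begin{equation}\label{eq:F}
\begin{split}
F(K)={}&(\alpha+MK)(\beta K-1)^2\\
&-aK\big((b-1)\beta K+1\big).
\end{split}
\end{equation}
The third is
\begin{equation}\label{eq:lG}
\lambda_G=\frac{M-1+\sqrt{(M-1)^2+4b(M+\alpha\beta)/a}}{2b},
\end{equation}
that is, the larger root of the quadratic
\begin{equation}\label{eq:chi}
\chi(\lambda)=\lambda^2-\frac{M-1}{b}\lambda-\frac{M+\alpha\beta}{ab}.
\end{equation}

\section{Results}\label{sec:results}

\subsection{Autonomous consensus with two layers}

We need one standard fact on positive systems, whose proof we include.

\begin{lem}\label{lem:pos}
Let $\mat A$ be Metzler, and suppose that $\mat A\vect p\le\lambda\vect p$ for
some $\vect p>0$. Then every solution of $\dot{\vect y}=(\mat A-I)\vect y$ is
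$O(e^{-(1-\lambda)t})$ for $t\ge0$.
\end{lem}
\begin{pf}
Choose $c$ and $\kappa$ such that $\mat N=\mat A+cI\ge0$ and
$|\vect y(0)|\le\kappa\vect p$. By induction,
$|\mat N^k\vect y(0)|\le\kappa(\lambda+c)^k\vect p$. Summing the exponential
series in $\vect y(t)=e^{-(1+c)t}e^{\mat Nt}\vect y(0)$ gives
$|\vect y(t)|\le\kappa e^{-(1-\lambda)t}\vect p$. \qed
\end{pf}

The following is Theorem~5 of \cite{ZYA}, with positivity and exactness of
the rate made explicit.

\begin{thm}\label{th:main}
Let $L=2$, $M\ge2$, and let Assumption~\ref{a:network} hold. Then
\[
r=1-\max\{\lambda_B,\lambda_G\}
\]
is positive, and for each $\vect x(0)$ there is a constant $C$ such that the
solution of \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:bound}
\|\vect x(t)-\bar{\vect x}\|\le Ce^{-rt},\qquad t\ge0,
\end{equation}
where $\bar{\vect x}=(\vect\pi^\top\vect x(0))\vect1$. For some $\vect x(0)$,
no such bound holds with a rate larger than $r$.
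\end{thm}

\begin{pf}
Averaging \eqref{eq:nodes} over $j$ gives $b\dot w_i=v_i-w_i$. Averaging also
over $i$ gives
\begin{equation}\label{eq:means}
\begin{aligned}
a\dot z&=M(u-z),\\
b\dot u&=(z-u)+\beta(v-u),\\
a\dot v&=\alpha(u-v)+M(w-v),\\
b\dot w&=v-w .
\end{aligned}
\end{equation}

\emph{Step 1: branches.} Let $\vect h_i=[u_i-u,\ v_i-v,\ w_i-w]^\top$.
Subtracting \eqref{eq:means} from the equations for $u_i,v_i,w_i$ yields
$\dot{\vect h}_i=(\mat B-I)\vect h_i$, with the Metzler matrix
\[
\mat B=\begin{bmatrix}
-1/b&\beta/b&0\\ \alpha/a&0&M/a\\ 0&1/b&1-1/b
\end{bmatrix}.
\]
At $K_0=(b+1)/\beta>1$ we have $F(K_0)=\alpha b^2(1-K_0)<0$, and the leading
coefficient of $F$ is positive. Hence $K_B>K_0$, that is, $s:=\beta K_B-1>b$.
Now \eqref{eq:lB} can be written as
\begin{equation}\label{eq:lBs}
\lambda_B=\frac{\beta K_B}{s}-\frac1b=1-\frac1b+\frac1s ,
\end{equation}
so $0<1-\lambda_B<1/b$. The positive vector
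\[
\vect p=[\,s,\ \ bK_B,\ \ sK_B\,]^\top
\]
satisfies $\mat B\vect p=\lambda_B\vect p$. Indeed, the first and third rows
are the two expressions in \eqref{eq:lBs}, and the second row, multiplied by
$as$, is $F(K_B)=0$. By Lemma~\ref{lem:pos}, $\vect h_i=O(e^{-rt})$.

\emph{Step 2: ranks.} Let $\vect d=[z-u,\ u-v,\ v-w]^\top$. From
\eqref{eq:means} we get $\dot{\vect d}=(\mat G-I)\vect d$, with the Metzler
matrix
\[
\mat G=\begin{bmatrix}
f&\beta/b&0\\ 1/b&g&M/a\\ 0&\alpha/a&f
\end{bmatrix},\qquad
\begin{aligned}
f&=\alpha/a-1/b,\\ g&=M/b-\alpha/a .
\end{aligned}
\]
We have $f+g=(M-1)/b$ and
\[
fg-\frac{\beta}{b^2}-\frac{M\alpha}{a^2}
=\frac{(M+1)\alpha}{ab}-\frac\alpha a-\frac1b
=-\frac{M+\alpha\beta}{ab},
\]
so that
\begin{equation}\label{eq:chi2}
\chi(\lambda)=(\lambda-f)(\lambda-g)-\frac{\beta}{b^2}-\frac{M\alpha}{a^2}.
\end{equation}
Since $\chi(f)<0$, we have $\lambda_G>f$. Since $\chi(0)<0$ and
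$\chi(1)=(\alpha+M\beta)/(ab)>0$, we have $\lambda_G<1$, and thus $r>0$. The
positive vector
\[
\vect q=[\,\beta/b,\ \ \lambda_G-f,\ \ \alpha/a\,]^\top
\]
satisfies $\mat G\vect q=\lambda_G\vect q$. Indeed, the first and third rows
are identities, and the second row is $\chi(\lambda_G)=0$ by \eqref{eq:chi2}.
By Lemma~\ref{lem:pos}, $\vect d=O(e^{-rt})$.

\emph{Step 3: consensus.} The remaining differences $\delta_{ij}=w_{ij}-w_i$
obey $b\dot\delta_{ij}=-(M+1)\delta_{ij}$, so they are $O(e^{-rt})$ because
$r<1/b$. Each state differs from $z$ by a signed sum of entries of $\vect d$,
$\vect h_i$, and $\delta_{ij}$. Hence any two states differ by $O(e^{-rt})$.
Moreover, by \eqref{eq:means},
\begin{align*}
Z\vect\pi^\top\dot{\vect x}
&=\alpha(a\dot z+Mb\dot u)+M\beta(a\dot v+Mb\dot w)\\
&=\alpha M\beta(v-u)+M\beta\alpha(u-v)=0 .
\end{align*}
Thus $\vect\pi^\top\vect x(0)=\vect\pi^\top\vect x(t)$ lies between the
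smallest and the largest state at every time, which proves \eqref{eq:bound}.

For exactness, choose the initial means so that $\vect d(0)=\vect q$, and take
$\vect h_1(0)=-\vect h_2(0)=\vect p$, with all other deviations from the means
equal to zero. Then $\vect h_1(t)=e^{-(1-\lambda_B)t}\vect p$ and
$\vect d(t)=e^{-(1-\lambda_G)t}\vect q$. Both have norm at most
$2\|\vect x(t)-\bar{\vect x}\|$, so $r$ cannot be increased. \qed
\end{pf}

The proof also explains the formula for $r$: the branches align at rate
$1-\lambda_B$, and the ranks align at rate $1-\lambda_G$.

\begin{remark}
The alignment of ranks can be the slower process, and it can slow down as
$\alpha$ grows. Take $M=\beta=2$ and $\alpha\ge17$. Then
$F(8)=2816-167\alpha<0$, so $s>15$ and $\lambda_B<0.82$, whereas
$\lambda_G=\big(1+\sqrt{33-32/(\alpha+2)}\big)/8>0.82$. In this range
$r=1-\lambda_G$ is strictly decreasing in $\alpha$. Hence the monotonicity in
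$\alpha$ asserted in Corollary~6 of \cite{ZYA} needs a restriction on the
parameters. Theorem~\ref{th:main} is not affected.
\end{remark}

\subsection{Autonomous consensus with more layers}

Since the proof never lists the spectrum, it adapts to deeper hierarchies.
Let $\mat B_L$ be the tridiagonal matrix of order $2L-1$ whose subdiagonal,
diagonal, and superdiagonal entries are $(1/b,\,(M-1)/b,\,\beta/b)$ in odd
rows and $(\alpha/a,\,0,\,M/a)$ in even rows, except that the first diagonal
entry is $-1/b$ and the last is $1-1/b$. Thus $\mat B_2=\mat B$.

\begin{prop}\label{prop:L}
Let $L\ge2$, $M\ge2$, and let Assumption~\ref{a:network} hold. The conclusions
of Theorem~\ref{th:main} hold for \eqref{eq:dyn} with the following
definitions. The probability vector $\vect\pi$ is proportional to
$a(\beta/\alpha)^{\ell-1}$ at the leaders and to $b(\beta/\alpha)^{\ell-1}$ at
the members in layer $\ell$; $\lambda_B$ is the largest real eigenvalue of
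$\mat B_L$; and
\[
\lambda_G=\frac{M-1+\sqrt{(M-1)^2+4b(M+\alpha\beta+c_L)/a}}{2b},
\]
where $c_L=2\sqrt{M\alpha\beta}\,\cos(\pi/L)$.
\end{prop}
\begin{pf}
See Appendix~\ref{app}.
\end{pf}

\section{Conclusion}\label{sec:conclusion}

We obtained the consensus state and the exact convergence rate of the
input-free two-layer hierarchy from a conserved average and two positive
vectors in $\mathbb R^3$. The cubic and the quadratic that define the rate are
the middle rows of the two eigenvector equations. For $L$ layers, the same
reasoning gives one of the two competing rates in closed form and reduces the
other to a tridiagonal eigenvalue problem.

Our argument uses the fact that all branches are identical. An input at a
single bottom node breaks this symmetry, and we have not addressed the
bottom-up problem of \cite{ZYA}. Finding explicit positive vectors for that
problem is a natural next step.

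\begin{thebibliography}{9}

\bibitem[{Boyd et~al.(2009)}]{BDPX}
Boyd, S., Diaconis, P., Parrilo, P.A., and Xiao, L. (2009).
Fastest mixing Markov chain on graphs with symmetries.
\emph{SIAM J. Optim.}, 20, 792--819. arXiv:0709.0955.

\bibitem[{Chen(2010)}]{Chen}
Chen, M.F. (2010). Speed of stability for birth--death processes.
arXiv:1004.4407.

\bibitem[{Gover(1994)}]{Gover}
Gover, M.J.C. (1994). The eigenproblem of a tridiagonal 2-Toeplitz matrix.
\emph{Linear Algebra Appl.}, 197/198, 63--78.

\bibitem[{Horn and Johnson(2013)}]{HJ}
Horn, R.A. and Johnson, C.R. (2013). \emph{Matrix Analysis}, 2nd edition.
Cambridge University Press.

\bibitem[{Nestoridi and Nguyen(2019)}]{NN}
Nestoridi, E. and Nguyen, O. (2019). On the spectrum of random walks on
complete finite $d$-ary trees. arXiv:1912.06771.

\bibitem[{Rantzer(2012)}]{Rantzer}
Rantzer, A. (2012). Distributed control of positive systems. arXiv:1203.0047.

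\bibitem[{Zeifman(1991)}]{Zeifman}
Zeifman, A.I. (1991). Some estimates of the rate of convergence for birth and
death processes. \emph{J. Appl. Probab.}, 28, 268--277.

\bibitem[{Zeifman et~al.(2019)}]{ZSK}
Zeifman, A.I., Satin, Y.A., and Kiseleva, K.M. (2019). On obtaining sharp
bounds of the rate of convergence for a class of continuous-time Markov
chains. arXiv:1905.10507.

\bibitem[{Zino et~al.(2026)}]{ZYA}
Zino, L., Ye, M., and Anderson, B.D.O. (2026). Assessing performance
tradeoffs in hierarchical organizations using a diffusive coupling model.
arXiv:2603.18701.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:L}}\label{app}

This appendix is not needed for Theorem~\ref{th:main}. Arrange the nodes in a
tree rooted at the top leader $o$. The children of a leader are the members of
its unit, and the only child of a member above layer $L$ is its partner.
Depths range from $0$ to $m=2L-1$, with leaders at even depths. Set
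$(\mu_k,\nu_k)=(\alpha/a,M/a)$ for even $k$ and $(\mu_k,\nu_k)=(1/b,\beta/b)$
for odd $k$, except that $\mu_0=\nu_m=0$.

For a node $i$ of depth $j$ and for $j\le k\le m$, let $y^i_k$ be the mean
state of the nodes of depth $k$ in the subtree rooted at $i$. Interactions
between members of the same unit cancel when all of them are averaged. Hence
\begin{equation}\label{eq:chain}
\dot y^i_k=\mu_k(y^i_{k-1}-y^i_k)+\nu_k(y^i_{k+1}-y^i_k)
\end{equation}
for $k>j$, and also for $k=j=0$.

\emph{Step 1: branches.} For a member $i$ of depth $j$ with leader $i^*$, let
$h^i_k=y^i_k-y^{i^*}_k$ for $j\le k\le m$. These variables satisfy the
equations \eqref{eq:chain} for $k>j$, while
\begin{equation}\label{eq:top}
\dot h^i_j=-\tfrac{M+1}{b}h^i_j+\nu_j(h^i_{j+1}-h^i_j).
\end{equation}
Write this system as $\dot{\vect h}^i=(\mat A_j-I)\vect h^i$. Each $\mat A_j$
is Metzler, and $\mat A_1=\mat B_L$.

An irreducible Metzler matrix has a positive eigenvector for its largest real
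eigenvalue. This is the Perron--Frobenius theorem
\citep[Theorem~8.4.4]{HJ}, applied after adding a multiple of $I$. So there is
$\vect p>0$ with $\mat B_L\vect p=\lambda_B\vect p$. At the first index where
$\vect p$ is maximal, \eqref{eq:chain} and \eqref{eq:top} show that the entry
of $(\mat B_L-I)\vect p$ is negative. Thus $\lambda_B<1$.

For $j>1$, the tail $\vect p'=[p_j,\dots,p_m]^\top$ satisfies
$\mat A_j\vect p'\le\lambda_B\vect p'$. Indeed, only its first row differs from
the corresponding row of the eigenvector equation, and there
$-(M+1)p_j\le p_{j-1}-p_j$. By Lemma~\ref{lem:pos}, every $\vect h^i$ is
$O(e^{-rt})$.

\emph{Step 2: ranks.} Let $d_k=y^o_{k-1}-y^o_k$ for $1\le k\le m$. By
\eqref{eq:chain}, $\dot{\vect d}=(\mat G_L-I)\vect d$, where $\mat G_L$ is
tridiagonal with entries $(\alpha/a,f,\beta/b)$ in odd rows and $(1/b,g,M/a)$
in even rows. Matrices with this period-two pattern have explicit
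eigenvectors~\citep{Gover}, and we verify the one we need.

The number $\lambda_G$ is the larger root of $ab\chi(\lambda)-c_L$. Since
$0\le c_L<\alpha+M\beta$, this quadratic is negative at $0$ and at $f$, and
positive at $1$. So $f<\lambda_G<1$, and $r>0$. For $0\le\ell\le L$, put
\[
\sigma_\ell=\Big(\frac{\alpha}{M\beta}\Big)^{\ell/2}\sin\frac{\pi\ell}{L},
\]
and define $\vect q>0$ by
\begin{align*}
q_{2\ell-1}&=\tfrac\alpha a\sigma_{\ell-1}+\tfrac\beta b\sigma_\ell,
&&1\le\ell\le L,\\
q_{2\ell}&=(\lambda_G-f)\sigma_\ell,&&1\le\ell<L .
\end{align*}
The odd rows of $\mat G_L\vect q=\lambda_G\vect q$ are identities, given that
$\sigma_0=\sigma_L=0$. By \eqref{eq:chi2}, row $2\ell$ reads
\[
ab\,\chi(\lambda_G)\,\sigma_\ell=\alpha\sigma_{\ell-1}+M\beta\sigma_{\ell+1},
\]
and both sides equal $c_L\sigma_\ell$. By Lemma~\ref{lem:pos},
$\vect d=O(e^{-rt})$.

\emph{Step 3: consensus.} For a node $i$ of depth $k$, telescoping along the
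path from $o$ to $i$ shows that $x_i-y^o_k$ is the sum of $h^{i'}_k$ over the
members $i'$ on that path. A step from a member to its only child contributes
nothing. Together with Step~2, this shows that any two states differ by
$O(e^{-rt})$. By Assumption~\ref{a:network}, $\pi_iW_{ij}=\pi_jW_{ji}$ for all
nodes $i,j$. Hence $\vect\pi^\top\mat W=\vect\pi^\top$, the average
$\vect\pi^\top\vect x$ is constant, and \eqref{eq:bound} follows.

For exactness, start from a state that depends only on depth and has
$\vect d(0)=\vect q$. Add $p_k$ at each depth $k$ in the subtree of one top
member $i$, and subtract it in the subtree of another. Then
$\vect h^i(t)=e^{-(1-\lambda_B)t}\vect p$ and
$\vect d(t)=e^{-(1-\lambda_G)t}\vect q$, and both have norm at most
$2\|\vect x(t)-\bar{\vect x}\|$. \qed

\end{document}
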